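# THE VALUE OF FORESIGHT IN SEQUENTIAL CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A manufacturer with a convex production cost meets $m$ customers one at a time. Their demands are independent and normal. Each customer must be promised a quantity as soon as the demand is stated, and a penalty is paid on the difference. We show that the value of this multistage program lies between two wait-and-see values. For quadratic penalties and a suitable random order of service, the expected cost is at most that of a planner who knows all demands in advance, but whose demand variances are multiplied by $\ln m+O(\ln\ln m)$. The leading constant is best possible. The order does not depend on the production cost, and it is uniformly random when the penalty-weighted variances are equal. For linear and other penalties of at most quadratic growth that are balanced about the mean-value prices, some order gives the same comparison with standard deviations multiplied by $O(\ln m)$. Examples show that convexity, the growth restriction, and some condition on the order are all needed.

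---

A MANUFACTURER who takes orders must often answer each customer before hearing from the next. Let the demands $z_1,\dots,z_m$ be independent normal variables with means $\mu_i$ and variances $\sigma_i^2>0$. If the quantities $y=(y_1,\dots,y_m)$ are promised, the cost is

$$h(y)+\sum_i g_i(z_i-y_i). \tag{1}$$

The penalties $g_i$ are finite and convex. The production cost $h$ is any closed proper convex function. It may take the value $+\infty$, so it can carry any number of hard constraints. The leading case is $h(y)=\min\{cx: Ax=y,\ x\ge0\}$.

The customers are served in some order, and $y_i$ may depend only on $z_i$ and the earlier demands. We write $RP$ for the least expected cost of this *sequential recourse problem*. If the order is random, it is drawn at the outset, independently of the demands, and the expectation includes it.

Let $\psi(z)$ be the minimum of (1) over $y$. A planner with perfect foresight, facing variances multiplied by $\lambda$, has the *wait-and-see* cost

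$$WS(\lambda)=E\psi\big(\mu+\sqrt\lambda\,(z-\mu)\big). \tag{2}$$

Thus $EV=WS(0)$ is the cost of the mean-value problem. The *expected value of perfect information* is $EVPI=RP-WS(1)\ge0$. Since $\psi$ is convex, $WS(s^2)$ is convex and even in $s$. Hence $WS$ is nondecreasing, and

$$WS(s^2\lambda)-EV\ \ge\ s\,[WS(\lambda)-EV]\qquad(s\ge1). \tag{3}$$

AVRIEL AND WILLIAMS [2] studied the two-stage problem, in which all promises precede all demands. For $g_i(e)=q_ie^2$ they obtained a bound that is independent of the production model:

$$EVPI\le B=\sum_i b_i,\qquad b_i=q_i\sigma_i^2. \tag{4}$$

We call $b_i$ the *stake* of customer $i$. The bound (4) also holds for the sequential problem, but it charges the full stake of every customer. They suggested that several stages might be treated through the wait-and-see problems of the later stages, while noting that this would not generally give a convenient calculation.

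We show that a single wait-and-see problem suffices. For quadratic penalties and a suitable order,

$$WS(1)\ \le\ RP\ \le\ WS(\ln m+C\ln\ln m),$$

whatever the production model. Foresight is therefore worth no more than a logarithmic factor in the variance. It is essential that $z_i$ be seen before $y_i$ is fixed. In the two-stage problem with $h=0$ we have $WS(\lambda)=0$ for all $\lambda$, while the recourse cost is $B$.

Wait-and-see costs have served as lower bounds since MADANSKY [12]. For refinements see HUANG, VERTINSKY, AND ZIEMBA [9] and BROWN, SMITH, AND SUN [6]. Comparisons in the opposite direction are called prophet inequalities. Known ones concern special structures, such as the selection of one item in random order [7], matroids [11], or supermodular convex costs [8]. Logarithmic and polylogarithmic bounds on the loss against hindsight are known for online linear programs with a fixed number of resources, under regularity assumptions and with constants that depend on the data [5, 10, 16]. When $h$ is the indicator of a set $Y$, the $z_i$ are standard normal, and $g_i(e)=e^2$, the coupling of TALAGRAND [14] gives $RP\le-2\ln\Pr\{z\in Y\}$ in every order; see [4] for algorithms. That bound is infinite as soon as there is one equality constraint. We know of no earlier comparison of $RP$ with a wait-and-see value that holds for every convex $h$.

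Two devices in our proof are borrowed. We account for each decision by the change it causes in a hindsight value, as do VERA AND BANERJEE [15]. We generate the order from independent artificial arrival times, as do PENG AND TANG [13]. What we add is a fictitious surplus of variance that pays for the decisions, and the inequality (Lemma 4) that gives the rate of payment.

## BOUNDS FOR THE VALUE OF FORESIGHT

THROUGHOUT, $C$ denotes an absolute constant, not always the same, and $Z_0$ and $Z$ are an independent standard normal scalar and vector. We use the following facts [3].

- *Poincaré inequality.* For Lipschitz $f$, $\operatorname{var}f(Z)\le E|\nabla f(Z)|^2$.
- *Isoperimetry.* If $\Pr\{Z\notin Y\}\le\Pr\{Z_0>r\}$, then $\Pr\{\operatorname{dist}(Z,Y)>s\}\le\Pr\{Z_0>r+s\}$ for $s\geq0$.
- *Hypercontractivity.* For $0<\rho\le1$, the operator $O_\rho f(x)=Ef(\rho x+\sqrt{1-\rho^2}\,Z)$ satisfies $\|O_\rho f\|_2\le\|f\|_{1+\rho^2}$, the norms being taken under the standard normal law.

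We also use the elementary estimates

$$C^{-1}e^{-2s^2/3}\le\Pr\{Z_0>s\}\le e^{-s^2/2}\qquad(s\ge0). \tag{5}$$

THEOREM 1. *Let $g_i(e)=q_ie^2$ with $q_i>0$.*

(a) *For $m\ge3$ there is a random order, whose law depends only on the stakes, such that for every closed proper convex $h$,*

$$RP\le WS(\lambda_m),\qquad \lambda_m=\ln m+C\ln\ln m. \tag{6}$$

(b) *For every $\lambda\ge12$ there is a random order, whose law depends only on $\lambda$ and the stakes, such that for every such $h$,*

$$RP\le WS(\lambda)+C\lambda^Ce^{-\lambda}B. \tag{7}$$

*If the stakes are equal, both orders are uniformly random, and the planner need not know the order in advance.*

Part (b) does not involve $m$. Example 1 below shows that the term $\ln m$ in (6) and the exponent $-\lambda$ in (7) cannot be improved.

### The Cost of One Promise

We first consider a single promise $y\in\mathbb R$, made to a customer with demand $u$. Let $J(y,\omega)$ be the cost of everything else when the other demands are $\omega\in\mathbb R^n$. Call $J$ *admissible* if

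- it is closed and jointly convex, with domain $I\times\mathbb R^n$ for a nonempty interval $I$; and
- $J(y,\omega)-\tfrac12|\omega|^2$ is concave in $\omega$ for each $y\in I$.

The function $\min_{y'}[h(y,y')+\tfrac12|y'-\omega|^2]$ is admissible. Admissibility is preserved when coordinates of $\omega$ are multiplied by numbers in $[0,1]$, and when $J$ is averaged over normal translations of $\omega$.

In this subsection we write

$$\psi(u,\omega)=\min_y\,[\tfrac12(y-u)^2+J(y,\omega)],\qquad \pi=\partial\psi/\partial u.$$

The function $\psi$ is convex, and $\psi-\tfrac12(u^2+|\omega|^2)$ is concave, being a minimum of concave functions. So $\psi$ has a Lipschitz gradient, and its Hessian has eigenvalues in $[0,1]$ almost everywhere. The unique minimizer is $\hat y=u-\pi$.

For $y\in I$, define the regret and its signed root by

$$R_y=\tfrac12(y-u)^2+J(y,\omega)-\psi(u,\omega),\qquad S_y=\operatorname{sign}(y-\hat y)\sqrt{2R_y}.$$

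LEMMA 1. *The function $S_y$ of $(u,\omega)$ has Lipschitz constant at most $1$.*

*Proof.* Put $x=(u,\omega)$. The function $R_y$ is differentiable, and $R_y-\tfrac12|x|^2$ is concave. Hence

$$0\le R_y(x-\nabla R_y(x))\le R_y(x)-\tfrac12|\nabla R_y(x)|^2.$$

So $\sqrt{2R_y}$ has gradient of length at most $1$ wherever it is positive. Since $\hat y$ is continuous, the sign changes only where $R_y=0$. ∎

LEMMA 2. *For all $u$, $\omega$, and $t>0$,*

$$\min_y\,[\tfrac12(y-u)^2+EJ(y,\omega+\sqrt t\,Z)]\ \le\ E\psi(u+\sqrt t\,Z_0,\ \omega+\sqrt t\,Z).$$

*Proof.* Evaluate $S_y$ at the random point on the right. As a function of $y\in I$ it is continuous and nondecreasing, and so is its mean. If $I$ contains its upper endpoint, then $S_y\ge0$ there. If not, then $S_y\uparrow+\infty$ toward that end, because $J$ is closed and has an affine minorant. The lower end is similar.

Thus $ES_y=0$ for some $y\in I$. By Lemma 1 and the Poincaré inequality, $ER_y=\tfrac12ES_y^2\le t/2$. On the other hand,

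$$ER_y=\tfrac12(y-u)^2+t/2+EJ-E\psi,$$

and the two terms $t/2$ cancel. ∎

Now let the other demands be standard normal, and put

$$P(u)=\min_y\,[\tfrac12(y-u)^2+EJ(y,Z)],\qquad \bar\psi(u)=E\psi(u,Z),\qquad G=E\bar\psi''(Z_0).$$

Here $P$ is the cost without foresight and $\bar\psi$ is the cost with it. Let $\ell$ be the tangent to $\bar\psi$ at $0$. We need an estimate proportional to the mean curvature $G$, however small $G$ may be.

LEMMA 3. *For all $u$, $P(u)\le\ell(u)+CGe^{u^2}$.*

*Proof.* The Hessian of $\psi$ dominates its own square, so $|\nabla\pi|^2\le\partial\pi/\partial u$. With $\bar\pi=E\pi(Z_0,Z)$, the Poincaré inequality gives $E[\pi(Z_0,Z)-\bar\pi]^2\le G$.

The function $\pi$ is nondecreasing in its first argument. For fixed $s$ and $\omega$, therefore, $|\pi(s',\omega)-\bar\pi|\ge|\pi(s,\omega)-\bar\pi|$ for all $s'$ on one side of $s$. By (5),

$$E[\pi(s,Z)-\bar\pi]^2\le G/\Pr\{Z_0>|s|\}\le CGe^{2s^2/3}. \tag{8}$$

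Fix $u$. Let $c$ be a median of $\pi(u,Z)$, and choose $y=u-c$. This is a median of $\hat y(u,Z)$, so $y\in I$, and $S=S_y(u,Z)$ has median zero. Put

$$X(\omega)=\max_{|\theta|\le1}|\pi(u+\theta,\omega)-c|.$$

The maximum is attained at $\theta=\pm1$. Also $(c-\bar\pi)^2\le2E[\pi(u,Z)-\bar\pi]^2$. Hence (8) gives $EX^2\le CGe^{u^2}$.

Suppose that $X(\omega)\le1$. By the intermediate value theorem, $\pi(u+\theta,\omega)-c=\theta$ for some $|\theta|\le1$. Then $y$ is optimal for the demand $u+\theta$, so that $J(y,\omega)=\psi(u+\theta,\omega)-\tfrac12(c+\theta)^2$. Consequently

$$R_y(u,\omega)=\int_0^\theta[\pi(u+s,\omega)-c]\,ds-\tfrac12\theta^2\le\tfrac12X^2.$$

Thus $|S|\le X$ whenever $X\le1$. It follows that $|S|\le X+(|S|-1)_+$ always, and that $\Pr\{|S|>1\}\le EX^2$.

The function $f=(S-1)_+$ vanishes with probability at least $\tfrac12$. Lemma 1 and the Poincaré inequality then give

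$$Ef^2\le2\operatorname{var}f\le2\Pr\{S>1\}.$$

The same holds with $-S$ in place of $S$. So $E(|S|-1)_+^2\le2EX^2$ and $ES^2\le6EX^2$. Therefore $P(u)\le\bar\psi(u)+3EX^2$.

Finally, $\bar\psi''\ge0$, and the normal density between $0$ and $u$ is at least $e^{-u^2/2}/C$. Hence

$$\bar\psi(u)-\ell(u)\le|u|\,\Big|\int_0^u\bar\psi''\Big|\le C|u|e^{u^2/2}G\le CGe^{u^2}.\qquad∎$$

LEMMA 4. *There is an absolute constant $K>0$ such that*

$$EP(\sqrt\varepsilon\,Z_0)\le E\psi(Z_0,Z)+\tfrac12\varepsilon(1+K\varepsilon)G\qquad(0<\varepsilon\le1/12). \tag{9}$$

*Moreover, for every $\varepsilon>0$,*

$$EP(\sqrt\varepsilon\,Z_0)\le E\psi(Z_0,Z)+\tfrac12\varepsilon. \tag{10}$$

*Proof.* Since $P(u)-\tfrac12u^2$ is concave, the left side is at most $P(0)+\tfrac12\varepsilon$. Lemma 2 then gives (10).

For (9), write $N_tf(u)=Ef(u+\sqrt t\,Z_0)$. We introduce a planner who sees one quarter of the variance of the other demands. Let

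$$J_1(y,\omega)=EJ(y,\omega+\sqrt{3/4}\,Z),\qquad U(u)=E\min_y\,[\tfrac12(y-u)^2+J_1(y,Z/2)].$$

Interchanging minimum and expectation gives $\bar\psi\le U\le P$. Lemma 2, applied to $J$ with $t=3/4$ and to $J_1$ with $t=1/4$, gives

$$U\le N_{3/4}\bar\psi,\qquad P\le N_{1/4}U. \tag{11}$$

Put $\nu(t)=N_tU(0)$. By Lemma 3, $0\le U-\ell\le CGe^{u^2}$. For $1/4\le t\le1/3$, the second $t$-derivative of the normal density of variance $t$ is at most $C(1+u^4)e^{-3u^2/2}$ in absolute value. Since $N_t\ell=\ell$, we obtain $|\nu''(t)|\le CG$ on this interval. By (11),

$$EP(\sqrt\varepsilon\,Z_0)\le\nu(\tfrac14+\varepsilon)\le\nu(\tfrac14)+\varepsilon\nu'(\tfrac14)+CG\varepsilon^2. \tag{12}$$

Now put $\varphi(t)=N_{3/4+t}\bar\psi(0)$, so that $\varphi(\tfrac14)=E\psi(Z_0,Z)$ and $\varphi'(\tfrac14)=\tfrac12G$. By (11), the difference $V=\varphi-\nu$ is the integral of a fixed nonnegative function against the normal density of variance $t$. Hence $V\ge0$, and $\sqrt t\,V(t)$ is nondecreasing. This gives $V'(\tfrac14)\ge-2V(\tfrac14)$, and so $V(\tfrac14)+\varepsilon V'(\tfrac14)\ge0$. We may therefore replace $\nu$ by $\varphi$ in the last member of (12), which proves (9). ∎

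### The Order of Service

The policy treats the waiting customers as more variable than they are, and lowers their fictitious variances as time passes. Lowering one such variance by a small amount $\delta$ saves $\tfrac12G\delta$. By Lemma 4, serving a customer whose true variance is $v$ costs about $\tfrac12Gv$, provided that no other fictitious variance exceeds this customer's. The two balance if the customer is served with probability about $\delta/v$.

*Proof of Theorem 1.* After translating and rescaling each coordinate, we may suppose that $\mu=0$, that $g_i(e)=\tfrac12e^2$, and that $z_i$ has variance $v_i=2b_i$.

*The order.* Fix $\lambda\ge12$. Draw $T_1,\dots,T_m$ independently from $(0,\lambda)$ with distribution function

$$F(t)=\exp\Big(-\int_t^\lambda\frac{s\,ds}{s+K}\Big)\quad(12\le t\le\lambda),\qquad F(t)=\frac{t}{12}F(12)\quad(0\le t\le12),$$

and put $F(t)=1$ for $t>\lambda$. Call $v_jT_j$ the *level* of customer $j$, and serve the customers in decreasing order of level. Call $j$ *late* if $T_j<12$, and *timely* otherwise. The probability of being late is

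$$\eta=F(12)=e^{12-\lambda}\Big(\frac{\lambda+K}{12+K}\Big)^K\le e^{12}\lambda^Ke^{-\lambda}. \tag{13}$$

*The policy.* Suppose that the set $\Omega$ of customers is still waiting, the other promises having been fixed. Put

$$\psi_\Omega(\zeta)=\min_{y_\Omega}\,[h(y)+\tfrac12|y_\Omega-\zeta|^2].$$

At level $w$, let the fictitious demands $\zeta_j$, $j\in\Omega$, be independent centered normal variables with variances $\min(w,\lambda v_j)$. Define the *potential*

$$\Phi(w)=(\text{penalties already incurred})+E\psi_\Omega(\zeta).$$

At the start, with $w=\lambda\max_jv_j$, the potential equals $WS(\lambda)$. When nobody is waiting, it equals the total cost. Between services it is Lipschitz in $w$, and the heat equation gives, for almost every $w$,

$$\Phi'(w)=\tfrac12\sum_{j\in\Omega:\ w<\lambda v_j}G_j(w),\qquad G_j(w)=E\,\frac{\partial^2\psi_\Omega}{\partial\zeta_j^2}(\zeta)\ge0. \tag{14}$$

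When $j$ is served at level $w$, the planner observes $z_j$ and chooses $y_j$ to minimize the new potential at that level. This is a two-stage problem with one first-stage variable. Its solution is unique and leaves the remaining problem feasible.

Write $\Phi^-=\Phi(w)$ and $\Phi^+$ for the potentials just before and after this service. The fictitious variance of $j$ is $w$, and all the others are at most $w$. Divide quantities by $\sqrt w$ and costs by $w$, and absorb the smaller variances into $J$. Lemma 4 then applies with $\varepsilon=v_j/w$. Averaging over $z_j$, we get

$$E\Phi^+\le\Phi^-+\begin{cases}\tfrac12v_j(1+Kv_j/w)\,G_j(w),&j\text{ timely},\\ b_j,&j\text{ late}.\end{cases} \tag{15}$$

*One step.* Condition on the history up to the latest service, and let $w_0$ be its level (or the starting level). The probability that the next level is below $w$ is

$$Q(w)=\prod_{j\in\Omega}\frac{F(w/v_j)}{F(w_0/v_j)}.$$

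The next service is that of customer $j$ at level $w$ with density $Q(w)r_j(w)$, where $r_j(w)=\frac{d}{dw}\ln F(w/v_j)$. Thus $Q'=Q\sum_jr_j$. We have $r_j=0$ for $w>\lambda v_j$, and in the timely range

$$r_j(w)=\frac1{v_j(1+Kv_j/w)}.$$

Let $\tilde\Phi$ equal $\Phi^+$ if the next service is timely, and $\Phi^-$ if it is late. By (14) and (15),

$$E\tilde\Phi\le\int_0^{w_0}(Q'\Phi+Q\Phi')\,dw=\Phi(w_0). \tag{16}$$

These expectations are well defined. Indeed, let $\pi^0=\nabla\psi(0)$, with $\psi$ as in (2). The cost of any plan at any demands $z$ is at least $\psi(z)\ge EV+\pi^0z$. Hence every potential satisfies

$$\Phi\ \ge\ EV+\sum_{i\notin\Omega}\pi^0_iz_i. \tag{17}$$

*Part* (b). By (15) and (16), the expected potential rises from one service to the next only through the stakes of late customers. Summing over the services gives $RP\le WS(\lambda)+\eta B$. With (13), this is (7).

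*Part* (a). Freeze the potential just before the first late service, if there is one. By (16), the expectation of the final value is at most $WS(\lambda)$. The set of customers served before the freeze is determined by the $T_j$, which are independent of the demands. By (17), the conditional expectation of the final value given the $T_j$ is at least $EV$.

Let $\alpha=(1-\eta)^m$ be the probability that nobody is late. Use the order obtained by conditioning on this event. The preceding paragraph and (3) give

$$RP-EV\le[WS(\lambda)-EV]/\alpha\le WS(\lambda/\alpha^2)-EV.$$

Take $\lambda=\ln m+(K+1)\ln\ln m+C_0$. If the absolute constant $C_0$ is large enough, (13) gives $m\eta\le1/(2\ln m)$. Then $\lambda/\alpha^2\le\lambda+C$, and (6) follows.

*Equal stakes.* In both parts the $T_j$ are independent and identically distributed. With equal stakes, the order is therefore uniform and independent of the sorted levels. The policy uses only the current level and the set of waiting customers, so the planner can generate the levels privately. ∎

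In this proof the true demands enter only through their means and through the expectation of the convex function $P$. The bounds on $RP$ therefore remain valid for independent demands that are dominated in the convex order by the normal ones, with $WS$ and $B$ still computed from the normal laws. This covers any demand with mean $\mu_i$ that stays within $\sigma_i\sqrt{2/\pi}$ of its mean.

## APPLICATION TO STOCHASTIC PROGRAMMING

### Linear and More General Recourse

Suppose that the mean-value problem has a solution $y^0$, and put $e^0=\mu-y^0$. Let $\pi^*$ be a vector of optimal prices, so that $\pi^*\in\partial h(y^0)$ and $\pi_i^*\in\partial g_i(e_i^0)$. Define the reduced penalties

$$\hat g_i(e)=g_i(e_i^0+e)-g_i(e_i^0)-\pi_i^*e.$$

We assume that, for some $\beta\ge1$ and every $e\ne0$,

$$0<\hat g_i(te)\le\beta t^2\hat g_i(e)\qquad\text{whenever }|t|\ge1. \tag{18}$$

This requires growth that is at most quadratic, and comparable penalties on the two sides.

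Consider in particular a linear program with linear recourse, where $g_i$ has slope $\delta_i$ to the left of zero and $\gamma_i$ to the right. Suppose that the program at mean demand has a dual solution with $\delta_i<\pi_i^*<\gamma_i$ for all $i$. This is the strict form of the condition in [2] that emergency supply and disposal go unused at planning time. Then (18) holds, with $\beta$ the largest of the ratios $(\gamma_i-\pi_i^*)/(\pi_i^*-\delta_i)$ and their reciprocals.

THEOREM 2. *Let $m\ge3$, let $h$ be closed, proper, and convex, and assume* (18). *Then there is a fixed order, which may depend on all the data, for which*

$$RP\le WS(L^2),\qquad L=C\beta^2\ln(\beta m).$$

*Proof.* We majorize each penalty by a quadratic fitted to the wait-and-see errors, and then apply Theorem 1.

Translate to $y^0$ and $\mu$, and subtract from $h$ and the $g_i$ their tangents of slope $\pi^*$. This lowers every expected cost by $EV$. We may thus assume that $\mu=0$, $h\ge h(0)=0$, and $g_i=\hat g_i$. Write $z_i=\sigma_iZ_i$. For a number $L$ to be fixed at the end, put

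$$f(Z)=\psi(Lz),\qquad \Gamma=Ef(Z)=WS(L^2).$$

The function $f$ is convex and nonnegative, $f(0)=0$, and $\Gamma<\infty$ by (18). If $\Gamma=0$, then $\psi$ vanishes identically and the policy $y=z$ costs nothing. Suppose that $\Gamma>0$.

*A second moment.* For $t>2\Gamma$, let $Y=\{f\le t\}$, and define $r>0$ by $\Pr\{Z_0>r\}=\Gamma/t$. By Markov's inequality, $\Pr\{Z\notin Y\}\le\Gamma/t$. The closed convex set $Y$ therefore contains the ball of radius $r$ about the origin, for otherwise it would miss a half-space of larger probability. So $2Y$ contains all points within distance $r$ of $Y$. Isoperimetry and (5) give

$$\Pr\{f(Z/2)>t\}\le\Pr\{Z_0>2r\}\le C(\Gamma/t)^3.$$

Hence $\|f(Z/2)\|_2\le C\Gamma$. By convexity, also $Ef(Z/2)\le\Gamma$.

*The sizes of the errors.* Let $y(Z)$ be a measurable optimal plan for the demands $Lz/2$, with errors $e=Lz/2-y$. Then

$$Eh(y)+\sum_iEg_i(e_i)\le\Gamma.$$

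Define $a_i>0$ by $g_i(a_i)=\Gamma$. By (18), $g_i(|e_i|)\le\beta g_i(e_i)\le\beta f(Z/2)$. Convexity then gives $|e_i|\le a_i\max\{1,\beta f(Z/2)/\Gamma\}$, so $\|e_i\|_2\le C\beta a_i$. Put

$$r_i=\tfrac12\big(\|e_i\|_1+a_i/m\big).$$

By Jensen's inequality, $g_i(r_i)\le\tfrac12\beta Eg_i(e_i)+\Gamma/(2m)$. We have obtained

$$\sum_ig_i(r_i)\le\beta\Gamma,\qquad \|e_i\|_1\le2r_i,\qquad \|e_i\|_2\le C\beta m\,r_i. \tag{19}$$

*Smoothing.* Let $\rho^2=1/\ln(\beta m)$. Hölder's inequality gives $\|e_i\|_{1+\rho^2}\le\|e_i\|_1^{1-\theta}\|e_i\|_2^\theta$, with $\theta=2\rho^2/(1+\rho^2)$. By (19), this is at most $Cr_i$. Hypercontractivity then gives $\|O_\rho e_i\|_2\le Cr_i$.

For $0<\kappa\le1$, consider the plan $y'=\kappa O_\rho y$ against the demands $\kappa\rho Lz/2$. Its errors are $e'=\kappa O_\rho e$. By Jensen's inequality and $h(0)=0$,

$$Eh(y')\le\kappa\Gamma,\qquad \|e_i'\|_2\le C\kappa r_i. \tag{20}$$

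*Comparison.* By (18) and convexity, for every real $s$,

$$g_i(s)\le\beta g_i(\kappa r_i)\Big(1+\frac{s^2}{\kappa^2r_i^2}\Big)\le\beta\kappa g_i(r_i)+q_is^2,\qquad q_i=\frac{\beta g_i(r_i)}{\kappa r_i^2}. \tag{21}$$

Take the problem with the same $h$ and the penalties $q_is^2$. By (19) and (20), its wait-and-see cost at variance factor $(\kappa\rho L/2)^2$ is at most $C\beta^2\kappa\Gamma$.

If $(\kappa\rho L/2)^2\ge\lambda_m$, Theorem 1(a) gives a random order for which the sequential cost of this quadratic problem is no greater. Some fixed order does at least as well as the average. The constant terms in (21) add at most $\beta^2\kappa\Gamma$. For the original problem, therefore, $RP\le C\beta^2\kappa\Gamma$.

Choose $\kappa=1/(C\beta^2)$, so that $RP\le\Gamma$, and then $L=2\sqrt{\lambda_m}/(\kappa\rho)$. Both numbers depend only on $\beta$ and $m$, and $L\le C\beta^2\ln(\beta m)$. ∎

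### Quadratic Recourse with Few Resources

When the customers are linked through only a few resources, Theorem 1 gives a bound that, like (4), needs no optimization at all.

THEOREM 3. *Let $g_i(e)=q_ie^2$ with $q_i>0$, and let $b=\max_ib_i$. Let $h(y)=cy+h_0(My)$ be proper, where $h_0$ is closed and convex and $M$ has $d$ rows, with $m\ge3d$. For the order of Theorem 1*(b), *with a suitable $\lambda$,*

$$EVPI\le d\,b\,[\ln(m/d)+C\ln\ln(m/d)].$$

*Proof.* Normalize as in the proof of Theorem 1. Then $\psi$ is the sum of a linear function and a function of the projection of $z$ on the row space of $M$. Its Hessian has rank at most $d$ and eigenvalues in $[0,1]$. Hence

$$WS'(\lambda)=\sum_ib_i\,E\,\frac{\partial^2\psi}{\partial z_i^2}\le db.$$

Take $\lambda=\ln(m/d)+C\ln\ln(m/d)$, with the constant so large that $\lambda\ge12$ and the last term of (7) is at most $db$. Then $EVPI\le(\lambda-1)db+db$. ∎

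No nondegeneracy is assumed, and the bound does not involve the entries of $M$, the costs, or the capacities.

### Examples

In these examples the demands are standard normal, and $h$ is zero on the stated set and infinite elsewhere. We write $H_m=1+\tfrac12+\dots+\tfrac1m$.

*Example 1: the constants are sharp.* Let $g_i(e)=e^2$, and impose $\sum_ia_iy_i=0$ with all $a_i\ne0$. Then $WS(\lambda)=\lambda$.

Number the customers in order of service, and put $A_t=\sum_{i\ge t}a_i^2$. If $s=\sum_{i<t}a_iy_i$, backward induction shows that the optimal remaining cost is $s^2/A_t+\sum_{i\ge t}a_i^2/A_i$. Therefore

$$RP=\sum_ta_t^2/A_t. \tag{22}$$

With all $a_i=1$, this is $H_m$ in every order. So $\lambda_m$ in (6) cannot be less than $H_m$, which exceeds $\ln m$. Taking $m=\lceil e^{\lambda+1}\rceil$ shows that the coefficient of $B$ in (7) cannot be less than $e^{-\lambda}/4$. Taking $d$ separate groups of $m/d$ customers gives $EVPI=d(H_{m/d}-1)$, which matches the leading term of Theorem 3.

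*Example 2: many constraints.* Let $g_i(e)=e^2$, and let the feasible set be any closed convex cone. Then $WS(\lambda)=\lambda\,WS(1)$. In uniformly random order, (6) becomes the ratio bound

$$RP\le(\ln m+C\ln\ln m)\,WS(1).$$

For instance, let customer $i$ have due date $i$, and let cumulative capacity equal cumulative mean demand. The constraints are then $y_1+\dots+y_t\le0$ for every $t$. Here $WS(1)$ is the mean squared length of the projection of $z$ on the polar cone. That cone lies within the cone of nonincreasing sequences, for which the corresponding mean is $H_m$ [1]. Thus $RP\le(1+o(1))\ln^2m$, although there are $m$ independent constraints and (4) gives only the bound $m$.

*Example 3: the hypotheses are needed.*

(i) *An arbitrary order will not do.* With $a_i=2^{-i}$ and the natural order, (22) gives $RP\ge3m/4$, while $WS(\lambda)=\lambda$.

(ii) *For linear recourse, a uniformly random order will not do.* Let $g_i(e)=|e|$, and impose $\sqrt m\,y_1+y_2+\dots+y_m=0$. Putting the whole correction on customer 1 gives $WS(\lambda)\le\sqrt{2\lambda}$. With probability at least $1/3$, at least $m/2$ customers follow customer 1. Their errors must add up to the sum of their demands plus a quantity fixed earlier, which costs at least $\sqrt{m/\pi}$ on average. So a variance factor of order $m$ is required.

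(iii) *Quadratic growth is the limit.* Let $g_i(e)=|e|^p$ with $p>2$, and impose $\sum_iy_i=0$. The last promise is determined by the earlier ones, so $RP\ge E|Z_0|^p$ in every order. But $WS(\lambda)=\lambda^{p/2}m^{1-p/2}E|Z_0|^p$. The variance factor must be at least $m^{1-2/p}$.

(iv) *Convexity is needed.* Let $m=2$ and $g_i(e)=e^2$. Let the feasible set be a fine lattice with no two points on a line parallel to an axis. The first promise determines the second, so $RP\ge1$. Yet $WS(\lambda)$ is as small as we please, uniformly in $\lambda$.

Two questions remain open. We do not know whether Theorem 1(a) holds with $\lambda_m=H_m$ exactly. For the class of penalties in Theorem 2, with $\beta$ fixed, the best factor $L$ lies between the orders $\sqrt{\ln m}$ and $\ln m$; for linear recourse alone we have not excluded a constant.
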